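# A Short Proof of a Corrected Limit Theorem for Multi-stage Newton Iteration in Online Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu et al. (2025) state that their Multi-stage Newton Iteration (MSNI) estimator, computed from $K$ heterogeneous batches in diverging dimension $p$, converges at rate $\sqrt{p/K}$ and is asymptotically normal. As printed, the statement is false, already for a Gaussian mean with two stages. We prove two corrected versions by one short argument, keeping the printed growth conditions on $p$. The first leaves the algorithm unchanged and restricts the update times; for two stages the restriction is necessary and sufficient. The second resets the stored sums after each update and allows every printed schedule. In both, normality requires large batches and nonvanishing heterogeneity, which the original statement leaves implicit. The proof rests on a telescoping identity and second moments.

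**Keywords:** Asymptotic normality; Diverging dimension; M-estimation; Newton iteration; Streaming data.

## 1 Introduction

A continual learner receives data from changing tasks and cannot store them all. Lu et al. (2025) model this by giving each batch its own random parameter. To estimate the minimizer of the average risk, their MSNI algorithm fits a short initial segment of the stream and then takes finitely many Newton steps, using accumulated gradients and Hessians. Their main result, Theorem 4.3, asserts the full-sample rate and a normal limit for the last iterate.

The accumulated gradients were evaluated at several earlier iterates, whereas each step starts from the latest one. This mismatch creates a first-order error that the printed hypotheses do not control. The theorem therefore cannot be proved as it stands. This paper contributes the following.

- We give an exactly solvable example that meets all the printed hypotheses and violates both conclusions (Section 5).
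- We prove both conclusions for the original algorithm under a condition on its tuning exponents, and for a restarted algorithm without that condition (Theorem 4.3). Neither version adds a growth condition relating $p$ to $K$.
- The proof needs only a lower bound on the Hessian and a variance bound in one direction. It uses no covering argument, no spectral-norm consistency of the Hessian and no expansion of an inverse matrix. The Hessian moment assumption of Lu et al. is dropped, and their sub-exponential assumption enters only through a second moment.

## 2 Related Work

Improving a preliminary estimator by a Newton step is Le Cam's one-step method (van der Vaart, 1998, Section 5.7). Kutoyants (2015) studies multi-step versions started on a short learning interval. The closest earlier algorithm is the online quantile regression estimator of Chen et al. (2019), which works on intervals of rapidly growing length and discards old summaries. Our restarted variant follows that idea. Luo and Song (2020) instead retain a quadratic surrogate of the past loss. Ham et al. (2026) show that, under penalization, a first-order defect in this surrogate can invalidate inference, a phenomenon related to the one found here.

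The individual tools below are known. Localizing a minimizer by convexity follows Hjort and Pollard (1993), and the use of deterministic Taylor bounds is in the spirit of Kuchibhotla (2018). The eigenvalue bound uses the method of Ahlswede and Winter (2002); a general second-moment version is in Tropp (2025, Appendix A). Controlling Hessian noise by finite differences of gradients appears in Arjevani et al. (2020). All these steps are proved here, apart from two classical inputs: Lyapunov's central limit theorem and the Golden–Thompson inequality.

The arXiv text of Lu et al. (2025) available to us contains no proofs, and we know of no other proof or correction of their theorem.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $[N]=\{1,\dots,N\}$. Dots denote derivatives in $\theta$, and $u^{\otimes2}=uu^\top$. Limits are taken as $K\to\infty$, and "with high probability" means with probability tending to one. The model, the dimension $p$, the batch sizes and a deterministic unit vector $v\in\mathbb R^p$ may depend on $K$. Constants do not.

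### 3.2 Problem Setup

The batches are independent. Batch $k$ draws a parameter $\theta_k$ from a common distribution. Given $\theta_k$, it draws a deterministic number $n_k$ of i.i.d. observations $(X_{(k,i)},Y_{(k,i)})$ from a law determined by $\theta_k$. Let $(X,Y)$ have the resulting marginal law. For a loss $l$, put

$$
L_k(\theta)=\frac1{n_k}\sum_{i=1}^{n_k}l(X_{(k,i)},Y_{(k,i)},\theta),\qquad
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}\mathbb E\,l(X,Y,\theta),\qquad
\Sigma=\mathbb E\,\ddot l(X,Y,\theta^*).
$$

Let $w=\Sigma^{-1}v$ and $Z_k=\mathbb E\{\dot L_k(\theta^*)\mid\theta_k\}$. The between-batch and within-batch variances are

$$
\sigma^2=v^\top\Sigma^{-1}\mathbb E(Z_k^{\otimes2})\Sigma^{-1}v,\qquad
\tau^2=\mathbb E\operatorname{Var}\{w^\top\dot l(X_{(k,1)},Y_{(k,1)},\theta^*)\mid\theta_k\}.
$$

Fix $T\ge1$ and a schedule $0<\alpha_0<\dots<\alpha_T=1$. Set

$$
K_t=\lfloor K^{\alpha_t}\rfloor,\qquad r_t=\sqrt{p/K_t},\qquad d_0=0,\qquad d_t=\alpha_t-\alpha_{t-1}\quad(t\ge1).
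$$

Stage $t$ reads the batches in $\mathcal I_t$, where $\mathcal I_0=[K_0]$, $\mathcal I_1=[K_1]$, and $\mathcal I_t=[K_t]\setminus[K_{t-1}]$ for $t\ge2$. Thus $m_t:=|\mathcal I_t|\sim K_t$. The growth conditions of Lu et al. are

$$
pK^{\alpha_t}/K^{2\alpha_{t-1}}\to0\quad\text{for all }t\in[T], \tag{G1}
$$

$$
p^2K/K^{2\alpha_{T-1}}\to0. \tag{G2}
$$

Condition (G1) says that $r_{t-1}^2=o(r_t)$, and (G2) says that $pK^{d_T}=o(\sqrt K)$. Their remaining condition, $p=o(K_0)$, follows from (G1).

## 4 Multi-step Newton Iterative Algorithm

### 4.1 Assumptions

**Assumption 4.1** (Convexity). The set $\Theta$ is convex and contains a closed ball $B$ of constant radius $\rho>0$ centered at $\theta^*$. The loss is convex and twice differentiable in $\theta$.

**Assumption 4.2** (Bounded eigenvalues). For a constant $\lambda$, $\lambda^{-1}I\preceq\Sigma\preceq\lambda I$.

**Assumption 4.3** (Lipschitz Hessian). For $\theta,\theta'\in B$, $\|\ddot l(X,Y,\theta)-\ddot l(X,Y,\theta')\|\le C(X,Y)\|\theta-\theta'\|$, with $\mathbb E\,C(X,Y)^2\le C_1^2$ for a constant $C_1>0$.

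**Assumption 4.4** (Gradient moment). For a constant $M$ and all $\theta\in B$, $\mathbb E\|\dot l(X,Y,\theta)\|^2\le Mp$.

**Assumption 4.5** (Berry–Esseen condition). For a constant $C_{BE}$, $(\mathbb E|w^\top Z_k|^3)^{2/3}\le C_{BE}\,\sigma^2$.

**Assumption 4.6** (Large heterogeneous batches). $\liminf\sigma>0$ and $\tau^2/\min_k n_k=o(\sigma^2)$.

We read the assumptions of Lu et al. in the way customary for diverging dimension: their constants are uniform, and $\theta^*$ stays away from the boundary of $\Theta$. They then imply Assumptions 4.1–4.5. In particular, their bound $\mathbb E\exp(\kappa|\dot l_j|)\le2$ gives Assumption 4.4 with $M=2/\kappa^2$.

Assumption 4.6 is used only for normality. It is absent from the printed theorem, but it makes precise the surrounding discussion, where batches are large and the random effects are of constant order. Since $\tau^2\le\lambda^2Mp$, its second part follows from its first whenever $\min_kn_k/p\to\infty$. Section 5 shows that neither part can be omitted.

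### 4.2 One-stage Newton Iteration (OSNI)

The initial estimator is

$$
\hat\theta_0=\operatorname*{argmin}_{\theta\in\Theta}\sum_{k\in\mathcal I_0}L_k(\theta).
$$

The corresponding display of Lu et al. has $\dot l$ in place of $l$, an evident misprint.

**Theorem 4.1.** *Let Assumptions 4.1–4.4 hold and $p\log(2p)=o(K_0)$. Then $\|\hat\theta_0-\theta^*\|=O_p(r_0)$, and $\sum_{k\in\mathcal I_0}\dot L_k(\hat\theta_0)=0$ with high probability.*

**Remark 4.1.** Lu et al. state this auxiliary result without the logarithm. The difference does not affect the theorems below, because (G1) gives $p=o(K_0K^{-d_1})$ with $d_1>0$.

The one-stage estimator is

$$
\hat\theta_1=\hat\theta_0-\Big\{\sum_{k\in\mathcal I_1}\ddot L_k(\hat\theta_0)\Big\}^{-1}\sum_{k\in\mathcal I_1}\dot L_k(\hat\theta_0).
$$

**Theorem 4.2.** *Let $T=1$. Under Assumptions 4.1–4.4 and (G1), $\|\hat\theta_1-\theta^*\|=O_p(\sqrt{p/K})$. If Assumptions 4.5–4.6 and (G2) also hold, then $\sqrt K\,v^\top(\hat\theta_1-\theta^*)/\sigma\xrightarrow{d}\mathbf N(0,1)$.*

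This is the case $T=1$ of the next theorem, whose schedule conditions are then empty.

### 4.3 Multi-stage Newton Iteration (MSNI)

Fix $\omega\in\{0,1\}$ and start from $S_0=0$, $G_0=0$. For $t=1,\dots,T$, compute

$$
A_t=\sum_{k\in\mathcal I_t}\ddot L_k(\hat\theta_{t-1}),\qquad b_t=\sum_{k\in\mathcal I_t}\dot L_k(\hat\theta_{t-1}),
$$

$$
S_t=\omega S_{t-1}+A_t,\qquad G_t=\omega G_{t-1}+b_t,\qquad \hat\theta_t=\hat\theta_{t-1}-S_t^{-1}G_t. \tag{1}
$$

The choice $\omega=1$ is exactly the **original** algorithm of Lu et al. The choice $\omega=0$ is the **restarted** algorithm. If $S_t$ is singular or the step leaves $\Theta$, set $\hat\theta_t=\hat\theta_{t-1}$; the proof shows that this has vanishing probability.

Define the error, the score and the Taylor remainder by

$$
e_t=\hat\theta_t-\theta^*,\qquad \xi_t=\sum_{k\in\mathcal I_t}\dot L_k(\theta^*),\qquad R_t=\xi_t-b_t+A_te_{t-1}.
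$$

By (1),

$$
S_te_t=S_te_{t-1}-G_t=\omega(S_{t-1}e_{t-1}-G_{t-1})+R_t-\xi_t .
$$

Telescoping gives the identity on which the proof rests:

$$
S_te_t=R_t-\xi_t+\omega\sum_{s=1}^{t-1}\{R_s-\xi_s-(t-s)b_s\}. \tag{2}
$$

In the original algorithm, each old gradient $b_s$ is thus applied again at every later stage. We control these terms through the following conditions, of which the second implies the first:

$$
d_1\le d_2\le\dots\le d_T, \tag{S1}
$$

$$
d_{t+1}>d_t+d_{t-1}\quad\text{for }1\le t<T. \tag{S2}
$$

**Theorem 4.3.** *Let Assumptions 4.1–4.4 and (G1) hold.*

*(a) For the restarted algorithm, and for the original algorithm under (S1), $\|\hat\theta_t-\theta^*\|=O_p(r_t)$ for every $t\le T$. In particular,*

$$
\|\hat\theta_T-\theta^*\|=O_p(\sqrt{p/K}).
$$

*(b) Let Assumptions 4.5–4.6 and (G2) also hold. For the restarted algorithm, and for the original algorithm under (S2),*

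$$
\frac{\sqrt K\,v^\top(\hat\theta_T-\theta^*)}{\{v^\top\Sigma^{-1}\mathbb E(Z_k^{\otimes2})\Sigma^{-1}v\}^{1/2}}\xrightarrow{d}\mathbf N(0,1).
$$

*In (b), condition (S2) may be replaced by (S1) together with $p=o(K^{d_T-d_{T-1}})$.*

**Remark 4.2.** For $T=2$, conditions (S1) and (S2) read $d_1\le d_2$ and $d_1<d_2$. Section 5 shows that they are necessary for the final rate and for the normal limit, respectively. It also shows that, for every $T$, (S1) is necessary for the rate to hold at all stages. We do not claim that (S2) is necessary when $T\ge3$.

**Remark 4.3.** The conditions still allow a short initial segment, which is the purpose of MSNI. Let $p\asymp K^\beta$ with $0\le\beta<1$, and take $\alpha_t=\beta+(1-\beta)q^{t-T}$ with $(1+\sqrt5)/2<q<2$. Then (G1), (S1) and (S2) hold, and $\alpha_0$ is arbitrarily close to $\beta$ for large $T$. This schedule satisfies (G2) when $\beta<1-q/2$.

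## 5 Counterexamples

**Case 1: Gaussian mean.** Let $p=1$, $\Theta=[-1,1]$, $l=(Y-\theta)^2/2$ and $n_k=n$. Let $Y_{(k,i)}=\theta_k+\varepsilon_{(k,i)}$, where all $\theta_k$ and $\varepsilon_{(k,i)}$ are independent standard normal. Every assumption of Lu et al. holds, with $\theta^*=0$ and $\Sigma=\sigma=\tau=1$. The unconstrained iterates tend to zero in probability, so the constraint is inactive with high probability and we ignore it.

Let $U_j$ be the average of the first $j$ batch means. For $T=2$, the original algorithm gives

$$
\hat\theta_0=U_{K_0},\qquad \hat\theta_1=U_{K_1},\qquad \hat\theta_2=U_K+\frac{K_1}{K}(U_{K_1}-U_{K_0}).
$$

Since $\operatorname{Cov}(U_i,U_j)=(1+1/n)/\max(i,j)$, the variable $\sqrt K\hat\theta_2$ is centered normal with variance

$$
\Big(1+\frac1n\Big)\Big\{1+\frac{K_1(K_1-K_0)}{KK_0}\Big\}\sim\Big(1+\frac1n\Big)\big(1+K^{d_1-d_2}\big). \tag{3}
$$

The schedule $(\alpha_0,\alpha_1,\alpha_2)=(0.5,\,0.9,\,1)$ satisfies (G1) and (G2). Yet by (3), $\hat\theta_2$ has exact order $K^{-0.35}$, however large $n$ is. **Both conclusions of Theorem 4.3 of Lu et al. therefore fail.**

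More generally, the rate fails whenever $d_1>d_2$. If $d_1=d_2$ and $n\to\infty$, the limit is $\mathbf N(0,2)$. If $d_1<d_2$ and $n$ is fixed, the limit is $\mathbf N(0,1+1/n)$, so the second part of Assumption 4.6 cannot be omitted.

For general $T$, suppose (S1) fails, and let $t$ be the first index with $d_t>d_{t+1}$. The proof of Theorem 4.3(a) applies up to stage $t$. In this model $R_s=0$ and $b_s=\xi_s+m_se_{s-1}$, so (2) gives

$$
K_{t+1}e_{t+1}=-m_te_{t-1}+O_p(\sqrt{K_{t+1}}).
$$

The error $e_{t-1}$ is a linear combination of $K_{t-1}$ batch means, with deterministic weights summing to one. It is therefore centered normal with variance at least $1/K_{t-1}$. As $m_t^2/(K_{t-1}K_{t+1})\sim K^{d_t-d_{t+1}}\to\infty$, it follows that $\sqrt{K_{t+1}}\,|e_{t+1}|\to\infty$ in probability.

**Case 2: Vanishing heterogeneity.** Let $T=1$, $\alpha_0=3/4$, $p=2$ and $v=(1,0)^\top$. On $\Theta=\{\theta=(a,c)^\top:\|\theta\|\le1/8\}$, take $l=\|\theta-Y\|^2/2+ac^2$. Let every observation in batch $k$ equal $(\zeta_k/K,\zeta_k')^\top/20$, where $\zeta_k,\zeta'_k$ are independent random signs. The batch minimizer $\theta_k$ is interior and determines this value. Assumptions 4.1–4.5, (G1) and (G2) hold, with $\theta^*=0$, $\Sigma=I$, $\tau=0$ and $\sigma=1/(20K)$.

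Write $\hat\theta_t=(a_t,c_t)^\top$. The first row of the Newton equation gives

$$
a_1=\frac{\sigma}{K}\sum_{k\le K}\zeta_k+c_0^2-2c_0c_1 .
$$

Here $c_1=O_p(K^{-1/2})$ by Theorem 4.2, and $(1+2a_0)c_0=\sum_{k\le K_0}\zeta_k'/(20K_0)$ with high probability by Theorem 4.1. Hence $K_0(c_0^2-2c_0c_1)\xrightarrow{d}\chi_1^2/400$, and $\sqrt K a_1/\sigma\to\infty$ in probability. The first part of Assumption 4.6 cannot be omitted either.

## 6 Conclusion

The printed MSNI theorem fails because old gradients are reapplied at later iterates. Identity (2) isolates this effect and reduces the analysis to two short inductions. The claimed rate and normal limit hold under the original growth conditions, with Assumption 4.6 for the limit, once the stages are suitably spaced or the stored sums are reset. For $T\ge3$, we have not determined exactly which schedules suffice for the last iterate alone.

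## Appendix A: Proofs

### A.1 A lower bound on the Hessian

Shrink $B$ so that $\rho\le1/(8\lambda C_1)$. Put

$$
H_k=\ddot L_k(\theta^*),\qquad C_k=\frac1{n_k}\sum_{i=1}^{n_k}C(X_{(k,i)},Y_{(k,i)}),\qquad \Gamma_t=\sum_{k\in\mathcal I_t}C_k .
$$

By Jensen's inequality, $\mathbb EC_k^2\le C_1^2$ and $\mathbb E\|\dot L_k(\theta)\|^2\le Mp$ on $B$. By Chebyshev's inequality, $\Gamma_t\le2C_1m_t$ with high probability. For $\theta,\theta'\in B$, Taylor's formula gives

$$
\|\dot L_k(\theta')-\dot L_k(\theta)-\ddot L_k(\theta)(\theta'-\theta)\|\le\tfrac12C_k\|\theta'-\theta\|^2. \tag{4}
$$

In particular the gradient has an integrable envelope on $B$, so the risk can be differentiated under the expectation and $\mathbb E\dot L_k(\theta^*)=0$. Independence and (4) then give

$$
\|\xi_t\|=O_p(K_tr_t),\qquad \|\mathbb E\dot L_k(\theta)\|\le(\lambda+C_1\rho)\|\theta-\theta^*\|\quad(\theta\in B). \tag{5}
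$$

For a unit vector $u$, apply (4) with $\theta=\theta^*$ and $\theta'=\theta^*+\rho u$:

$$
\rho\|H_ku\|\le\|\dot L_k(\theta^*+\rho u)\|+\|\dot L_k(\theta^*)\|+\tfrac12C_k\rho^2 .
$$

Squaring and taking expectations shows that, for a constant $V$,

$$
\mathbb EH_k^2\preceq Vp\,I. \tag{6}
$$

Entrywise moment bounds on $H_k$ would give only $p^2$ in place of $p$ here. The factor $p$ is what lets the proof cover the whole range (G1).

**Lemma A.1.** *Under the hypotheses of Theorem 4.1, with high probability,*

$$
\sum_{k\in\mathcal I_t}\ddot L_k(\theta)\succeq\frac{m_t}{4\lambda}I\qquad\text{for all }\theta\in B\text{ and }0\le t\le T.
$$

*Proof.* Let $\eta=1/(2\lambda Vp)$. We have $H_k\succeq0$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So (6) gives

$$
\mathbb Ee^{-\eta H_k}\preceq(1-\eta/\lambda+\eta^2Vp/2)I\preceq e^{-3\eta/(4\lambda)}I .
$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for real symmetric $P,Q$ (Golden, 1965; Thompson, 1965). Using it to remove one independent summand at a time, we obtain

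$$
\mathbb E\operatorname{tr}\exp\Big(-\eta\sum_{k\in\mathcal I_t}H_k\Big)\le p\,e^{-3\eta m_t/(4\lambda)}.
$$

By Markov's inequality,

$$
\mathbb P\Big\{\lambda_{\min}\Big(\sum_{k\in\mathcal I_t}H_k\Big)\le\frac{m_t}{2\lambda}\Big\}\le p\exp\Big(-\frac{m_t}{8\lambda^2Vp}\Big)\to0 .
$$

Moving from $\theta^*$ to any $\theta\in B$ changes the sum by at most $\rho\Gamma_t$ in norm, and $\rho\Gamma_t\le m_t/(4\lambda)$ with high probability. ∎

### A.2 Proof of Theorem 4.1

Let $f=\sum_{k\in\mathcal I_0}L_k$. On the event of Lemma A.1, for $\theta\in B$,

$$
f(\theta)-f(\theta^*)\ge\|\theta-\theta^*\|\Big(\frac{K_0}{8\lambda}\|\theta-\theta^*\|-\|\xi_0\|\Big).
$$

By (5), with high probability the right side is positive on the whole boundary of $B$. Convexity then gives $f>f(\theta^*)$ on $\Theta\setminus B$. Hence the minimizer exists, is interior to $B$, and has zero gradient. The same inequality at $\theta=\hat\theta_0$ gives $\|e_0\|\le8\lambda\|\xi_0\|/K_0=O_p(r_0)$. ∎

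### A.3 Proof of Theorem 4.3(a)

By Remark 4.1, Lemma A.1 and Theorem 4.1 apply. Define

$$
\epsilon_0=r_0,\qquad \epsilon_t=r_t+\epsilon_{t-1}^2+\omega\sum_{s=1}^{t-1}\frac{K_s}{K_t}\epsilon_{s-1}.
$$

Each $\epsilon_t$ tends to zero. We first show by induction, without using (S1), that $\|e_t\|=O_p(\epsilon_t)$.

The case $t=0$ is Theorem 4.1. Assume the claim for all earlier stages, so that $\hat\theta_0,\dots,\hat\theta_{t-1}\in B$ with high probability. For $1\le s\le t$, (4) gives

$$
\|R_s\|\le\tfrac12\Gamma_s\|e_{s-1}\|^2=O_p(K_s\epsilon_{s-1}^2). \tag{7}
$$

Next, $b_s=\sum_{K_{s-1}<k\le K_s}\dot L_k(\hat\theta_{s-1})$. For $s\ge2$ this is the definition. For $s=1$ it holds with high probability, because the first $K_0$ gradients sum to zero. Condition on the first $K_{s-1}$ batches, which determine $\hat\theta_{s-1}$. On the event $\hat\theta_{s-1}\in B$, the summands are independent, their second moments are at most $Mp$, and their means obey (5). Therefore

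$$
\|b_s\|=O_p\big(K_s\epsilon_{s-1}+\sqrt{pK_s}\big)=O_p(K_s\epsilon_{s-1}),
$$

where we used $r_s\le\epsilon_{s-1}$. By (5), the same bound holds for $\|\xi_s\|$.

The right side of (2) is thus $O_p(K_t\epsilon_t)$. By convexity and Lemma A.1, $S_t\succeq A_t\succeq m_tI/(4\lambda)$ with high probability. So the Newton step exists, lands within $O_p(\epsilon_t)$ of $\theta^*$, and lies in $B$ with high probability. This completes the induction.

It remains to check, again inductively, that $\epsilon_t=O(r_t)$. Condition (G1) gives $r_{t-1}^2=o(r_t)$, which settles $\omega=0$. Under (S1) we have $\alpha_s+d_s\le\alpha_{s+1}\le\alpha_t$ for $s<t$, and so

$$
K_sr_{s-1}\sim\sqrt{pK^{\alpha_s+d_s}}=O(K_tr_t).
$$

This settles $\omega=1$. ∎

### A.4 Proof of Theorem 4.3(b)

*The score.* For each $0\le t\le T$, write

$$
w^\top\xi_t=\sum_{k\in\mathcal I_t}w^\top Z_k+\sum_{k\in\mathcal I_t}w^\top\{\dot L_k(\theta^*)-Z_k\}.
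$$

The second sum is centered, with variance $\tau^2\sum_{k\in\mathcal I_t}n_k^{-1}=o(\sigma^2m_t)$. The first has centered i.i.d. terms of variance $\sigma^2$, and its Lyapunov ratio is

$$
\frac{m_t\,\mathbb E|w^\top Z_k|^3}{(m_t\sigma^2)^{3/2}}\le \frac{C_{BE}^{3/2}}{\sqrt{m_t}}\to0 .
$$

Lyapunov's theorem gives

$$
w^\top\xi_t/(\sigma\sqrt{K_t})\xrightarrow{d}\mathbf N(0,1). \tag{8}
$$

*The Hessian in direction $w$.* Put $x_t=v^\top e_t=w^\top\Sigma e_t$. To include stage $0$, let the index $-1$ mean $0$ in $\hat\theta,e,x,r$, and define $A_0,b_0,R_0$ by the formulas of Section 4.3. Then $b_0=0$ with high probability, and (7) holds for $s=0$ too. Note that $K_sr_{s-1}^2\sim pK^{d_s}$ for $0\le s\le T$.

By (6), the independent centered vectors $(H_k-\Sigma)w$ have second moment at most $\lambda^2Vp$. With part (a), this gives

$$
\|(A_s-m_s\Sigma)w\|\le\Big\|\sum_{k\in\mathcal I_s}(H_k-\Sigma)w\Big\|+\lambda\Gamma_s\|e_{s-1}\|=O_p(K_sr_{s-1}).
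$$

For $j\ge s-1$ we have $\|e_j\|=O_p(r_{s-1})$, and hence

$$
w^\top A_se_j=m_sx_j+O_p(pK^{d_s}). \tag{9}
$$

Since $b_s=\xi_s+A_se_{s-1}-R_s$, (7) and (9) also give

$$
w^\top b_s=w^\top\xi_s+m_sx_{s-1}+O_p(pK^{d_s}). \tag{10}
$$

*The induction.* Let $N_t=m_t+\omega\sum_{s=1}^{t-1}m_s$, so that $N_t\sim K_t$. We claim that

$$
N_tx_t=-w^\top\xi_t+o_p(\sigma\sqrt{K_t})+O_p(pK^{d_t}),\qquad0\le t\le T. \tag{11}
$$

For $t=0$, this is (10) with $b_0=0$. For $t\ge1$, multiply (2) by $w^\top$, recall that $S_t=A_t+\omega\sum_{s=1}^{t-1}A_s$, and use (7)–(10):

$$
N_tx_t=-w^\top\xi_t+O_p(pK^{d_t})+\omega\sum_{s=1}^{t-1}\Big\{O_p\big(\sigma\sqrt{K_s}+pK^{d_s}\big)-(t-s)m_sx_{s-1}\Big\}. \tag{12}
$$

If $\omega=0$, this is already (11). If $\omega=1$, the claim at stage $s-1$ and (8) give

$$
m_sx_{s-1}=O_p\big(\sigma K^{(\alpha_s+d_s)/2}+pK^{d_s+d_{s-1}}\big).
$$

Under (S2), $\alpha_s+d_s<\alpha_t$ and $d_s+d_{s-1}<d_t$ for $s<t$. So the sum in (12) is absorbed by the error terms of (11), which proves the claim.

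At $t=T$, (G2) and $\liminf\sigma>0$ give $pK^{d_T}=o(\sigma\sqrt K)$. The normal limit now follows from (8), (11) and Slutsky's lemma.

Finally, suppose that (S1) and $p=o(K^{d_T-d_{T-1}})$ hold in place of (S2). For $s<T$ we have $d_s\le d_T$ and $\alpha_s+d_s\le1-d_T+d_{T-1}$. Part (a) then gives

$$
m_s|x_{s-1}|\le m_s\|e_{s-1}\|=O_p\big(\sqrt{pK^{\alpha_s+d_s}}\big)=o_p(\sqrt K).
$$

Thus (12) at $t=T$ reads $N_Tx_T=-w^\top\xi_T+o_p(\sigma\sqrt K)$, and (8) again gives the limit. ∎
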